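# The Size of Dual Solutions in Semialgebraic Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the duality theory of Löhne and Tammer, the value of a convex vector optimization problem is attained by a set of dual variables. We determine how large this set must be for accuracy $\varepsilon$ when the data are semialgebraic or, more generally, definable in an o-minimal structure. Suppose there are $q$ objectives and $m$ dualized constraints, the value is finite and there is no duality gap. Then $O(\varepsilon^{-\min\{m,q-1\}/2})$ dual variables suffice on every bounded part of the frontier. For right-hand sides outside a set of dimension less than $m$, the dual problem has a least closed solution on such a part, and the minimal number has the exact order $\varepsilon^{-k/2}$, where $k$ is the dimension of this solution. For these right-hand sides, every cutting procedure that uses extreme multipliers attains this order. The last two results extend to the whole frontier if the ordering cone is polyhedral and the upper image is a bounded set plus this cone. The proofs rest on a covering theorem for definable families of sets in the Hausdorff distance.

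## 1 Introduction

Under a constraint qualification, one multiplier certifies the value of a scalar convex program. The value of a vector optimization problem is a whole frontier, and one dual variable usually certifies only a part of it. Löhne and Tammer [22] introduced a complete lattice in which Fenchel duality nevertheless keeps its scalar form. Their dual variable is a vector $v\in\mathbb R^m$, its value is a hypersurface below the frontier, and the frontier is the supremum of these hypersurfaces. They note that a single variable does not attain this supremum in general [22, Remark 5.3], and they end with a linear example in which three variables do. This raises three questions:

- Is there a smallest set of dual variables that attains the dual value?
- How many dual variables does a given problem need for a lower bound of accuracy $\varepsilon$?
- Can so few be found by adding one multiplier at a time?

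Three lines of earlier work bear on these questions. The first is qualitative. Heyde and Löhne [16] defined solutions of lattice-valued problems as sets, and duality and dual attainment were developed further in [14, 15, 20]. Finite $\varepsilon$-solutions of convex problems were introduced by Löhne, Rudloff and Ulus [21].

The second line concerns outer approximation by halfspaces in the manner of Benson [4]. Ararat, Ulus and Umer [2] proved that their algorithm with the Euclidean norm needs $O(\varepsilon^{-(q-1)/2})$ steps for $q$ objectives; see Alshahrani [1] for $\ell_p$ norms. This exponent goes back to Dudley [12] and to Bronshtein and Ivanov [6], and for adaptive schemes to Kamenev [17]. It is optimal for halfspaces in the worst case, and it grows with the number of objectives. For individual instances in the plane, see Kamenev [18] on nonsmooth discs and Daskalakis, Diakonikolas and Yannakakis [8] on the chord algorithm.

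The third line is tame optimization. Linear, second-order cone and semidefinite programs are semialgebraic, and models with exponentials and logarithms are definable in an o-minimal structure [11]. Such problems behave well under generic perturbations [5], and definable sets have small covering numbers [24].

We answer the three questions for definable convex problems with a finite value. Accuracy is measured on a bounded part of the frontier. Our main result, Theorem 6.1, has the following content.

1. If there is no duality gap, then $O(\varepsilon^{-\min\{m,q-1\}/2})$ dual variables suffice. No smoothness, constraint qualification or bound on the multipliers is needed.
2. For every right-hand side outside a set of dimension less than $m$, there is a least closed dual solution. If $k$ is its dimension, the minimal number of dual variables lies between two positive multiples of $\varepsilon^{-k/2}$.
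3. For the same right-hand sides, choose any point where the gap exceeds $\varepsilon$, add an extreme optimal multiplier for that point, and repeat. Every such run is optimal up to a factor independent of $\varepsilon$.

If the ordering cone is polyhedral and the upper image is a bounded set plus this cone, as in [2], these assertions hold on the whole frontier. For the first one we then assume the usual constraint qualification.

Thus the exponent is determined by the dual solution, and it is at most $m/2$ however many objectives there are. For the Euclidean ball, the dual of [22] needs of order $\varepsilon^{-1/2}$ variables, whereas of order $\varepsilon^{-(q-1)/2}$ halfspaces are necessary (Example 7.3). Convexity alone does not give this result: without definability, one constraint can force of order $\varepsilon^{-1}$ variables (Example 7.6).

Section 2 fixes the notation. In Section 3 we prove that a bounded definable family of sets with $k$ parameters has covering numbers $O(r^{-k})$ in the Hausdorff distance. Section 4 turns this into upper bounds for lattice-valued problems, and Section 5 gives the least solution and the matching lower bound. Section 6 applies both to Fenchel duality. Section 7 treats halfspaces and examples.

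Our constants depend on the problem, in particular on $q$, and are not explicit. We count dual variables and cutting steps. We do not estimate the cost of evaluating the dual objective or of finding a point with a large gap.

## 2 Preliminaries

Let $q\ge2$, let $C\subsetneq\mathbb R^q$ be a closed convex cone, and fix $c\in\operatorname{int}C$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $H:=c^\perp$. The set of normalized weights

$$B_c:=\{w\mid \langle w,c\rangle=1,\ \langle w,y\rangle\ge0\text{ for all }y\in C\}$$

is compact and convex.

As in [22], $\mathcal F$ is the family of all $P\subseteq\mathbb R^q$ with $P=\operatorname{cl}(P+C)$, ordered by $\supseteq$. In this complete lattice the supremum is the intersection and the infimum is the closure of the union. We call $P$ *finite* if $\emptyset\ne P\ne\mathbb R^q$, that is, if it is neither the top nor the bottom element. The lattice $\mathcal F$ is isomorphic to the lattice $\mathcal I$ of infimal sets [22, Proposition 3.3], a finite $P$ corresponding to its weakly efficient frontier. It is therefore enough to work in $\mathcal F$.

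For $P=P+C$ we define the *height*

$$\varphi_P(z):=\inf\{t\in\mathbb R\mid z+tc\in P\},\qquad z\in H.$$

This is a form of the functional of Gerth and Weidner [13]. Fix $L>0$ with $c+L^{-1}\mathbb B\subseteq C$.

**Proposition 2.1**

(i) *If $P=P+C$, then $\varphi_P=\varphi_{\operatorname{cl}P}$. If $P\in\mathcal F$, then $P=\{z+tc\mid z\in H,\ t\ge\varphi_P(z)\}$.*

(ii) *The height of a finite $P\in\mathcal F$ is real-valued and $L$-Lipschitz.*

(iii) *Infima and suprema in $\mathcal F$ correspond to pointwise infima and suprema of heights.*

(iv) *If $P\in\mathcal F$ is finite and convex, then $\varphi_P$ is convex, and for each $z\in H$ there is $w\in B_c$ with $\inf_{y\in P}\langle w,y\rangle=\langle w,z\rangle+\varphi_P(z)$.*

**Proof.** If $y\in P$, then $y'+L|y-y'|c\in P$ for every $y'\in\mathbb R^q$. This gives (i) and (ii), and (iii) follows from (i). For (iv), take a supporting hyperplane at the boundary point $z+\varphi_P(z)c$. Its inner normal is nonnegative on $C$, hence positive at $c$, and can be normalized. □

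We fix an o-minimal structure on the real field and assume that $C$ is definable in it. The reader may take "definable" to mean "semialgebraic". A map, single-valued or set-valued, is definable if its graph is. A family $(S_t)$ is definable if $t\mapsto S_t$ is. We use the following standard facts [10, 11].

**(O1)** First-order formulas in definable sets give definable sets. From a definable family of nonempty sets one can choose elements that depend definably on the parameter.

**(O2)** The dimension of a nonempty definable $S\subseteq\mathbb R^n$ is the largest $k$ such that some coordinate projection of $S$ to $\mathbb R^k$ has interior points; we put $\dim\emptyset=-1$. We have $\dim S\le0$ exactly when $S$ has finitely many points, and $\dim S<n$ exactly when $S$ is a null set. Closures and definable maps do not increase dimension, and a finite union has the largest dimension of its members. In a definable family, $\dim S_t$ depends definably on $t$. If it equals $l\ge0$ on a nonempty definable set $T$, then $\{(t,x)\mid t\in T,\ x\in S_t\}$ has dimension $l+\dim T$.

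**(O3)** For each $l\in\mathbb N$, a definable map on $S\subseteq\mathbb R^n$ is $C^l$ on an open definable subset of $\mathbb R^n$ that lies in $S$ and whose complement in $S$ has dimension less than $n$.

**(O4)** The members of a definable family have a bounded number of connected components. For a definable family of functions $\chi:[0,1]\to\mathbb R$ there is $M\geq 1$ such that each $\chi$ is $C^1$ and monotone on each of at most $M$ open intervals covering all but finitely many points. In particular,

$$\int_0^1|\chi'|\le M(\sup\chi-\inf\chi).$$

**(O5)** By cell decomposition, a definable family $(S_t)$ is a union of finitely many definable families $(S_t^i)$ of the following kind. Each nonempty $S_t^i$ is the image of $(0,1)^{l_i}$ under a homeomorphism that depends definably on $t$. Here $l_i\le\dim S_t$, and $(0,1)^0$ is a point.

## 3 Hyperspaces of definable sets

We begin with a known estimate in Euclidean space (compare [24]) and include its proof. Cubes are closed and parallel to the axes.

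**Lemma 3.1** *Let $(S_t)$ be a definable family of subsets of $[-R,R]^\nu$ with $\dim S_t\le k$, where $k\geq0$. There is $K$ such that, for $0<r\le1$, each $S_t$ is covered by at most $Kr^{-k}$ cubes of side $r$.*

**Proof.** For $k=0$ this follows from (O4). Let $k\ge1$. By (O2), only finitely many hyperplanes $\{x_i=s\}$ meet a given $S_t$ in dimension $k$. Choose a grid of mesh $r$ that uses none of them. Only $O(r^{-1})$ grid hyperplanes meet $S_t$. By induction, applied to the family of all such sections of dimension less than $k$, their intersections with $S_t$ are covered by $O(r^{-k})$ cubes.

Let $x\in S_t$ lie in a grid cube. Either its connected component lies in that cube, or the component meets the boundary of the cube. By (O4), boundedly many cubes cover the components of the first kind. In the second case $x$ is covered after the previous cubes are tripled, and a tripled cube is a union of $3^\nu$ cubes of side $r$. □

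Let $\delta$ denote the Hausdorff distance between nonempty bounded sets. For subsets $Z,Z'$ of an open ball $X$ we have

$$\delta(Z,Z')=\sup_{x\in X}|\operatorname{dist}(x,Z)-\operatorname{dist}(x,Z')|. \tag{1}$$

This supremum involves infinitely many test points, so Lemma 3.1 does not apply to it. We show that, along paths, finitely many test points suffice if they move with the set. Following a point of nearly maximal speed is an idea of Kurdyka [19], used for one-parameter families of sets by Daniilidis and Drusvyatskiy [7]. To treat several parameters at once we combine it with Auerbach's maximal volume argument, in the approximate form used in [3].

**Proposition 3.2** *Let $k\ge1$, and let $(Z_{t,v})$, $v\in(0,1)^k$, be a definable family of nonempty subsets of an open ball $X\subseteq\mathbb R^n$. There are definable families of open sets $W_t\subseteq(0,1)^k$ and of uniformly bounded $C^1$ maps $\Theta_t:W_t\to\mathbb R^{k(n+1)}$ such that $\dim((0,1)^k\setminus W_t)<k$ and*

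$$\delta(Z_{t,\gamma(0)},Z_{t,\gamma(1)})\le2\int_0^1\|(\Theta_t\circ\gamma)'(s)\|_1\,ds \tag{2}$$

*for every continuous definable path $\gamma:[0,1]\to W_t$.*

**Proof.** All sets and choices below are definable uniformly in $t$ by (O1), so we omit $t$. Put

$$\psi(v,x):=\operatorname{dist}(x,Z_v),\qquad (v,x)\in(0,1)^k\times X.$$

This function is bounded by the diameter of $X$ and is $1$-Lipschitz in $x$. Let $O$ be the largest open set on which it is $C^1$, and put $O_v:=\{x\mid(v,x)\in O\}$.

(a) *Continuity.* Let $W^1$ be the set of all $v$ for which $O_v$ is dense in $X$. The complement of $O$ has dimension less than $k+n$. Hence the complement of $W^1$ has dimension less than $k$ by (O2). For $v\in W^1$, the function $\psi$ is continuous at $(v,x)$ for a dense set of $x$. The Lipschitz property in $x$ then gives continuity at $(v,x)$ for all $x\in X$.

(b) *Bounded speeds.* Let $W^2$ be the set of all $v\in W^1$ for which

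$$\Sigma(v):=\{\nabla_v\psi(v,x)\mid x\in O_v\}$$

is bounded. We claim that $\dim(W^1\setminus W^2)<k$. Otherwise there are an index $i$ and a nonempty open set of parameters $v$ for which $\partial_{v_i}\psi(v,\cdot)$ is unbounded on $O_v$. This open set contains a segment $v(s)=v_0+s\alpha e_i$, $0\le s\le1$, with $\alpha>0$.

For $\beta>0$ choose $x_\beta(s)\in O_{v(s)}$, definably in $(\beta,s)$, such that $|\partial_{v_i}\psi(v(s),x_\beta(s))|\ge\beta$. Put $\psi_\beta(s):=\psi(v(s),x_\beta(s))$. Since $|\nabla_x\psi|\le1$, the chain rule gives

$$\alpha\beta\le|\psi_\beta'(s)|+\|x_\beta'(s)\|_1$$

for all but finitely many $s$. By (O4), the integral of the right-hand side is bounded independently of $\beta$. This contradiction proves the claim.

(c) *Choice of the test points.* Let $v\in W^2$, and let $l\le k$ be the dimension of the linear span of $\Sigma(v)$. If $l\ge1$, choose $l$ vectors in $\Sigma(v)$ whose parallelepiped has at least half the supremum of the possible $l$-dimensional volumes. By Cramer's rule, every vector of $\Sigma(v)$ is a combination of them with coefficients in $[-2,2]$. Adding arbitrary points if $l<k$, we obtain $x_1,\dots,x_k\in O_v$ such that

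$$|\langle a,\xi\rangle|\le2\sum_{j=1}^k|\langle\nabla_v\psi(v,x_j),\xi\rangle|\qquad(a\in\Sigma(v),\ \xi\in\mathbb R^k).$$

This is a first-order condition, so the points $x_j=x_j(v)$ can be chosen definably. Put $\psi_j(v):=\psi(v,x_j(v))$ and

$$\Theta:=(x_1,\psi_1,\dots,x_k,\psi_k).$$

Let $W$ be the largest open subset of $\mathbb R^k$ contained in $W^2$ on which $\Theta$ is $C^1$. Its complement in $(0,1)^k$ has dimension less than $k$. For $v\in W$ the chain rule gives

$$|\langle\nabla_v\psi(v,x_j(v)),\xi\rangle|\le|D\psi_j(v)\xi|+\|Dx_j(v)\xi\|_1.$$

Consequently,

$$|\langle\nabla_v\psi(v,x),\xi\rangle|\le2\|D\Theta(v)\xi\|_1\qquad(v\in W,\ x\in O_v,\ \xi\in\mathbb R^k). \tag{3}$$

(d) *Integration.* Let $[s_0,s_1]$ be a compact interval on which $\gamma$ is $C^1$. For small $u\in\mathbb R^k$ the path $\gamma+u$ stays in $W$. By Fubini's theorem, for almost all such $u$ and almost all $x\in X$, the set of $s$ with $(\gamma(s)+u,x)\notin O$ is null. Being definable, it has finitely many points. Thus (a) and (3) give

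$$|\psi(\gamma(s_1)+u,x)-\psi(\gamma(s_0)+u,x)|\le2\int_{s_0}^{s_1}\|D\Theta(\gamma(s)+u)\gamma'(s)\|_1\,ds.$$

Both sides are continuous in $(u,x)$. Hence the inequality holds for $u=0$ and every $x\in X$. The path $\gamma$ is $C^1$ outside finitely many points, and $\psi(\gamma(\cdot),x)$ is continuous. So the inequality with $u=0$ extends to $[0,1]$, and (1) yields (2). □

We can now prove the covering theorem. It assumes no continuity with respect to the parameter.

**Theorem 3.3** *Let $(S_t)$ be a definable family with $\dim S_t\le k$, where $k\geq0$. Let $(Z_{t,v})$, $v\in S_t$, be a definable family of nonempty subsets of a fixed ball. There is $K$ such that, for all $t$ and $0<r\le1$, the set $S_t$ is a union of at most $Kr^{-k}$ classes, with*

$$\delta(Z_{t,v},Z_{t,v'})<r$$

*whenever $v$ and $v'$ lie in the same class.*

**Proof.** We use induction on $k$. The case $k=0$ follows from (O4). For $k\ge1$, (O5) and the induction hypothesis allow us to assume $S_t=(0,1)^k$. Take $W_t$ and $\Theta_t$ from Proposition 3.2, and put $\nu:=k(n+1)$. The induction hypothesis takes care of $S_t\setminus W_t$.

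The sets $\Theta_t(W_t)$ are uniformly bounded and have dimension at most $k$. By Lemma 3.1, each is covered by $O(r^{-k})$ cubes of side $r$. The preimages

$$\Theta_t^{-1}(a+[0,r]^\nu)$$

form a definable family with parameters $(t,a,r)$. By (O5), each preimage is a union of boundedly many cells. We take these cells as classes.

Two points of a cell are joined within it by the image $\gamma$ of a segment of $(0,1)^l$. All these paths belong to finitely many definable families, and so do the coordinates of $\Theta_t\circ\gamma$. Each coordinate varies in an interval of length $r$. By (O4) and (2), sets with parameters in one cell have distance at most $2\nu Mr$, where $M$ does not depend on $t$, $a$ or $r$. Replacing $r$ by $r/(3\nu M)$ completes the proof. □

**Remark 3.4** Definability of the distance would not be enough. For the semialgebraic metric $|v-v'|^{1/2}$ on $[0,1]^k$, the covering numbers have order $r^{-2k}$.

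## 4 Approximate solutions of $\mathcal F$-valued problems

Let $V\subseteq\mathbb R^m$, and let $d:V\to\mathcal F$ be definable with convex values. We consider

$$\text{(D)}\qquad \bar d:=\sup_{v\in V}d(v)=\bigcap_{v\in V}d(v)$$

and assume that $\bar d$ is finite. Put $\varphi_v:=\varphi_{d(v)}$ and $h:=\varphi_{\bar d}=\sup_v\varphi_v$.

Accuracy is measured over a *window* $\Omega\subseteq H$ of one of two kinds:

**(W1)** $\Omega$ is nonempty, bounded, open and definable.

**(W2)** $\Omega=H$, the cone $C$ is polyhedral, and $\bar d=Y+C$ for a bounded set $Y$.

The second kind covers the setting of [2]. Bounded regions of interest also occur, with a different error measure, in [9].

**Definition 4.1** Let $\varepsilon\ge0$. A variable $v$ is *$\varepsilon$-optimal at $z$* if $\varphi_v(z)\ge h(z)-\varepsilon$. A set $E\subseteq V$ is an *$\varepsilon$-solution on $\Omega$* if $\sup_{v\in E}\varphi_v\ge h-\varepsilon$ on $\Omega$. Equivalently,

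$$\Big(\bigcap_{v\in E}d(v)+\varepsilon c\Big)\cap(\Omega+\mathbb Rc)\subseteq\bar d.$$

For $\varepsilon=0$ we say *optimal* and *solution*. We write $N(\varepsilon)$ for the least cardinality of an $\varepsilon$-solution on $\Omega$.

This is the attainment part of the solution concept of [16]. We impose no separate maximality condition.

**Definition 4.2** Let $\varepsilon>0$. Put $\eta:=\varepsilon/3$ in case (W1) and $\eta:=0$ in case (W2). An *$\varepsilon$-cutting sequence* is a sequence of pairs $(z_j,v_j)\in\Omega\times V$ such that $v_j$ is $\eta$-optimal at $z_j$, while no $v_i$ with $i<j$ is $\varepsilon$-optimal at $z_j$.

In each step one thus selects a point where the present lower bound is too weak, and adds a variable that is optimal or nearly optimal there. No rule for selecting the point is prescribed.

**Theorem 4.3** *Let $\Omega$ be a window, and let $(S_\varepsilon)_{0<\varepsilon\le1}$ be a definable family of subsets of $V$ of dimension at most $k$. There is $K$ such that every $\varepsilon$-cutting sequence with all $v_j\in S_\varepsilon$ has at most $K\varepsilon^{-k/2}$ terms.*

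**Proof.** There is $R$ such that every $z\in\Omega$ admits a decomposition

$$z+h(z)c=y+\kappa,\qquad y\in\bar d,\quad|y|\le R,\quad\kappa\in C, \tag{4}$$

with $\kappa=0$ in case (W1). In case (W2), number the faces of the polytope $B_c$ by integers, and let $\iota(w)$ be the number of the smallest face containing $w$. In case (W1) put $\iota:=0$.

Write $\sigma_v(w):=\inf_{y\in d(v)}\langle w,y\rangle$ and define the *contact sets*

$$Z_{\varepsilon,v}:=\{(y,w,\iota(w))\mid y\in\bar d,\ |y|\le R,\ w\in B_c,\ \langle w,y\rangle\le\sigma_v(w)+\eta\}.$$

They form a uniformly bounded definable family.

(a) *Let $v$ be $\eta$-optimal at $z\in\Omega$, and let $y,\kappa$ satisfy (4). Then there is $w$ with $(y,w,\iota(w))\in Z_{\varepsilon,v}$ and $\langle w,\kappa\rangle=0$.*

Indeed, $d(v)$ is finite, and Proposition 2.1 (iv) gives $w\in B_c$ with

$$\sigma_v(w)=\langle w,z\rangle+\varphi_v(z)\ge\langle w,y\rangle+\langle w,\kappa\rangle-\eta.$$

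Since $\langle w,\kappa\rangle\ge0$, the triple belongs to $Z_{\varepsilon,v}$. Since $y\in\bar d\subseteq d(v)$, we also get $\langle w,\kappa\rangle\le\eta$. One of $\kappa$ and $\eta$ is zero, so $\langle w,\kappa\rangle=0$.

(b) *Suppose in addition that $Z_{\varepsilon,v'}\neq\emptyset$ and $\delta(Z_{\varepsilon,v},Z_{\varepsilon,v'})<r:=\sqrt{\varepsilon/3}$. Then $v'$ is $\varepsilon$-optimal at $z$.*

Choose $(y',w',\iota(w'))\in Z_{\varepsilon,v'}$ at distance less than $r$ from the triple in (a). As $r<1$, we have $\iota(w')=\iota(w)$. In case (W2), the weights orthogonal to $\kappa$ form a face of $B_c$. This face contains $w$ and therefore $w'$. Thus $\langle w',\kappa\rangle=0$ in both cases.

From $y'\in d(v)$ we get $\langle w,y-y'\rangle\le\eta$. It follows that

$$\begin{aligned}
\langle w',z\rangle+h(z)&=\langle w',y\rangle\\
&=\langle w',y'\rangle+\langle w,y-y'\rangle+\langle w'-w,y-y'\rangle\\
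&\le\sigma_{v'}(w')+2\eta+r^2\\
&\le\sigma_{v'}(w')+\varepsilon.
\end{aligned}$$

Whenever $z+tc\in d(v')$, we have $\sigma_{v'}(w')\le\langle w',z\rangle+t$, and hence $t\ge h(z)-\varepsilon$. This proves (b).

Now apply Theorem 3.3 to the sets $\{v\in S_\varepsilon\mid Z_{\varepsilon,v}\ne\emptyset\}$ with $r=\sqrt{\varepsilon/3}$. It gives $O(\varepsilon^{-k/2})$ classes. By (a), every $v_j$ lies in a class. By (b), a class cannot contain both $v_i$ and $v_j$ with $i<j$. □

The product of the error in the point and the error in the normal is the device of [6, 12]. There it is applied to single contact pairs. Theorem 3.3 lets us apply it to the whole contact set of a dual variable.

**Corollary 4.4** *Let $S\subseteq V$ be a definable solution on a window $\Omega$. In case (W2), assume that $S$ contains an optimal variable at every $z\in H$. Then there is $K$ such that*

$$N(\varepsilon)\le K\varepsilon^{-\min\{\dim S,\,q-1\}/2}\qquad(0<\varepsilon\le1).$$

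**Proof.** Choose definably a variable $v(\varepsilon,z)\in S$ that is $\eta$-optimal at $z\in\Omega$. The sets $S_\varepsilon:=v(\varepsilon,\Omega)$ have dimension at most $\min\{\dim S,q-1\}$. Extend a cutting sequence by pairs $(z,v(\varepsilon,z))$ as long as possible. Theorem 4.3 bounds its length, and its variables finally form an $\varepsilon$-solution. □

**Remark 4.5** Fix $C$, $c$, $k$ and a window of type (W1). Then the constant in Theorem 4.3 is uniform over any definable family of problems and sets $S_\varepsilon$. To see this, translate each problem along $c$ so that $h(0)=0$. The radius $R$ is then the same for all of them, and Theorem 3.3 is uniform in its parameter. In particular, the constant does not deteriorate when the multipliers become large.

There is a counterpart for primal set optimization problems.

**Corollary 4.6** *Let $X\ne\emptyset$, and let $F:X\rightrightarrows\mathbb R^q$ be definable with nonempty values in $R\mathbb B$, where $R>0$. For $0<\varepsilon\le1$ there are $O(\varepsilon^{-(\dim X)/2})$ points $x_i\in X$ with*

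$$\bigcup_{x\in X}F(x)\subseteq\operatorname{cl}\operatorname{conv}\bigcup_iF(x_i)+\varepsilon\mathbb B.$$

**Proof.** Apply Corollary 4.4 in $\mathbb R^q\times\mathbb R$ with the cone $\{(z,t)\mid t\ge R|z|\}$ and $c=(0,1)$. Let $d(x)$ be the epigraph of the support function of $F(x)$, and let $\Omega$ be the open unit ball. The resulting inequality between support functions is the asserted inclusion. □

## 5 The least solution and the exact order

Let $d:\mathbb R^m\to\mathcal F$ be definable with convex values, where infeasible variables have the value $\mathbb R^q$. Assume that $v\mapsto\varphi_{d(v)}(z)$ is upper semicontinuous for each $z$. By Proposition 2.1 (ii), it is then upper semicontinuous in $(z,v)$. For $b\in\mathbb R^m$ consider

$$(\mathrm D_b)\qquad\bar d(b):=\sup_{v\in\mathbb R^m}\big(d(v)+\langle v,b\rangle c\big).$$

In Section 6, $b$ will be the right-hand side of the primal problem. The height of $\bar d(b)$ is

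$$\Phi(z,b)=\sup_v\big(\varphi_{d(v)}(z)+\langle v,b\rangle\big),$$

a definable convex function of $(z,b)$. Let $U$ be the interior of the set of all $b$ for which $\bar d(b)$ is finite. On $H\times U$ the function $\Phi$ is real-valued and locally Lipschitz.

Let $\operatorname{Opt}(z,b)$ be the set of variables that are optimal at $z$ for $(\mathrm D_b)$. We call the extreme points of its convex hull *basic at $z$*. If $v$ is $\varepsilon$-optimal at $z$ for $(\mathrm D_b)$, then

$$\Phi(z,b+u)\ge\Phi(z,b)+\langle v,u\rangle-\varepsilon\qquad(u\in\mathbb R^m). \tag{5}$$

Hence $\operatorname{Opt}$ is locally bounded on $H\times U$. By upper semicontinuity, its graph is closed in $H\times U\times\mathbb R^m$.

Let $\mathcal R$ be the largest open subset of $H\times U$ on which $\Phi$ is $C^2$. It is dense by (O3). Put

$$\Gamma:=\{(b,z,\nabla_b\Phi(z,b))\mid(z,b)\in\mathcal R\}.$$

**Lemma 5.1**

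(i) *For each compact subset of $\mathcal R$ there are $M,\varepsilon_0>0$ with the following property. If $(z,b)$ lies in this subset, $0<\varepsilon\le\varepsilon_0$, and $v$ is $\varepsilon$-optimal at $z$ for $(\mathrm D_b)$, then*

$$|v-\nabla_b\Phi(z,b)|\le M\sqrt\varepsilon.$$

*Moreover, $\operatorname{Opt}(z,b)=\{\nabla_b\Phi(z,b)\}$ on $\mathcal R$.*

(ii) *For $(z,b)\in H\times U$, the set $\operatorname{Opt}(z,b)$ is nonempty and compact. Every basic $v$ belongs to it and satisfies $(b,z,v)\in\operatorname{cl}\Gamma$.*

**Proof.** (i) Taylor's formula and (5) give

$$\langle v-\nabla_b\Phi(z,b),u\rangle\le\varepsilon+M_0|u|^2$$

for small $u$, uniformly on the compact set. Taking the supremum over $|u|=\sqrt\varepsilon$ proves the estimate. For every $\varepsilon>0$ there are $\varepsilon$-optimal variables, and they converge to $\nabla_b\Phi(z,b)$ as $\varepsilon\to0$. This limit is optimal by upper semicontinuity, and the estimate excludes other optimal variables.

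(ii) Put $T(z,b):=\{v\mid(b,z,v)\in\operatorname{cl}\Gamma\}$. Since $\mathcal R$ is dense and $\operatorname{Opt}$ is locally bounded with closed graph, $T(z,b)$ is a nonempty compact subset of the compact set $\operatorname{Opt}(z,b)$.

Fix $u\in\mathbb R^m$ and choose $v_s\in T(z,b+su)$ for small $s>0$. Applying (5) with $\varepsilon=0$ at $b$ and at $b+su$ gives

$$\langle v_s-v,u\rangle\ge0\qquad\text{for all }v\in\operatorname{Opt}(z,b).$$

A cluster point of $v_s$ for $s\to0$ therefore lies in $T(z,b)$ and maximizes $\langle\cdot,u\rangle$ on $\operatorname{Opt}(z,b)$. Hence the two compact sets have the same convex hull, whose extreme points must lie in $T(z,b)$. □

We call $b\in U$ *regular* if $(\operatorname{cl}\Gamma)_b=\operatorname{cl}(\Gamma_b)$, where the subscript denotes the fibre over $b$.

**Lemma 5.2** *The points of $U$ that are not regular form a definable set of dimension less than $m$.*

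**Proof.** Let $\xi$ run through a countable dense subset of $H\times\mathbb R^m$. The functions $b\mapsto\min\{1,\operatorname{dist}(\xi,\Gamma_b)\}$ are definable. Outside a null set they are therefore all continuous.

Let $b$ be such a point of continuity, and let $\xi_0\in(\operatorname{cl}\Gamma)_b$. Passing to the limit along a sequence in $\Gamma$ that converges to $(b,\xi_0)$ gives

$$\min\{1,\operatorname{dist}(\xi,\Gamma_b)\}\le|\xi-\xi_0|.$$

Letting $\xi\to\xi_0$, we obtain $\xi_0\in\operatorname{cl}(\Gamma_b)$. The other inclusion always holds. So the exceptional set is definable and null, and (O2) applies. □

**Theorem 5.3** *Let $b$ be regular and let $\Omega$ be a window for $(\mathrm D_b)$. Let $\Lambda$ be the closure of the set of all variables that are basic at some point of $\Omega$, and put $k:=\dim\Lambda$.*

(i) *The set $\Lambda$ is a solution on $\Omega$, and every closed solution on $\Omega$ contains it.*

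(ii) *The number $k$ is the largest rank of the mixed derivative $D_z\nabla_b\Phi(z,b)$, taken over all $z\in\Omega$ with $(z,b)\in\mathcal R$. In particular, $k\le\min\{m,q-1\}$.*

(iii) *There is $K>0$ such that*

$$K^{-1}\varepsilon^{-k/2}\le N(\varepsilon)\le K\varepsilon^{-k/2}\qquad(0<\varepsilon\le1).$$

(iv) *There is $K'$ such that, for $0<\varepsilon\le1$, every $\varepsilon$-cutting sequence with $v_j$ basic at $z_j$ has at most $K'N(\varepsilon)$ terms. If it cannot be extended in this way, its variables form an $\varepsilon$-solution.*

**Proof.** On the open set $\Omega_0:=\{z\in\Omega\mid(z,b)\in\mathcal R\}$ define $\lambda(z):=\nabla_b\Phi(z,b)$. Each $\lambda(z)$ is basic at $z$. Conversely, let $v$ be basic at $z\in\Omega$. By Lemma 5.1 (ii), the regularity of $b$ and the openness of $\Omega$, the pair $(z,v)$ is a limit of pairs $(z_i,\lambda(z_i))$ with $z_i\in\Omega_0$. Thus $\Omega_0\ne\emptyset$ and

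$$\Lambda=\operatorname{cl}\lambda(\Omega_0). \tag{6}$$

In particular, $\Lambda$ is definable.

(i) The set $\Lambda$ contains an optimal variable at every point of $\Omega$, so it is a solution. Let $E$ be a closed solution and let $z\in\Omega_0$. For every $\varepsilon>0$, the set $E$ contains an $\varepsilon$-optimal variable at $z$. Lemma 5.1 (i) gives $\lambda(z)\in E$, and (6) yields $\Lambda\subseteq E$.

(ii) Suppose $D\lambda$ has rank $l$ at some point. Then some coordinate projection of $\lambda$ to $\mathbb R^l$ is a submersion there, and so $l\le k$. This settles the case $k=0$.

If $k\ge1$, then by (6) and (O2) there is a coordinate projection $\pi:\mathbb R^m\to\mathbb R^k$ such that $\pi(\lambda(\Omega_0))$ has interior points. Choose a definable right inverse of $\pi\circ\lambda$. By (O3) it is differentiable at some interior point. The chain rule shows that $\pi\circ\lambda$ is a submersion at some $z_0\in\Omega_0$. So the rank $k$ is attained.

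(iii) The upper bound is Corollary 4.4 with $S=\Lambda$. Since $N(\varepsilon)\ge1$, it suffices to prove the lower bound for $k\ge1$ and small $\varepsilon$.

Take a closed ball $B_0\subseteq\Omega_0$ centred at the point $z_0$ from (ii). The set $\pi(\lambda(B_0))$ contains a $k$-dimensional ball of some radius $\rho>0$. Let $E$ be an $\varepsilon$-solution with $N(\varepsilon)$ elements. At each $z\in B_0$ one of them is $\varepsilon$-optimal. By Lemma 5.1 (i), the balls of radius $M\sqrt\varepsilon$ about the points of $\pi(E)$ cover $\pi(\lambda(B_0))$. Comparing volumes gives

$$N(\varepsilon)\ge(\rho/M)^k\,\varepsilon^{-k/2}.$$

(iv) Apply Theorem 4.3 with $S_\varepsilon=\Lambda$ and use the lower bound in (iii). If the variables of the sequence do not form an $\varepsilon$-solution, there is $z\in\Omega$ at which none of them is $\varepsilon$-optimal. This point and a basic variable at it extend the sequence. □

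## 6 Fenchel duality for vector optimization problems

Let $f:\mathbb R^n\to\mathcal F$ and $g:\mathbb R^m\to\mathcal F$ have convex graphs, and let $A\in\mathbb R^{m\times n}$. We consider the problem of [22] with a right-hand side $b$:

$$(\mathrm P_b)\qquad\bar p(b):=\operatorname{cl}\bigcup_{x\in\mathbb R^n}\big(f(x)+g(Ax-b)\big).$$

It is feasible exactly for $b\in\Delta:=A\operatorname{dom}f-\operatorname{dom}g$. The dual objective $-(f_c^*(A^Tv)\oplus g_c^*(-v))$ of [22, Section 5], written out, is

$$d(v)=\operatorname{cl}\bigcup_{x,u}\big(f(x)+g(u)+\langle v,u-Ax\rangle c\big).$$

Replacing $g$ by $g(\cdot-b)$ adds $\langle v,b\rangle c$. So the Fenchel dual of $(\mathrm P_b)$ is the problem $(\mathrm D_b)$ of Section 5.

The height of $\bar p(b)$ is the value of a scalar convex program,

$$\Psi(z,b)=\inf\{t\mid\exists x:\ z+tc\in f(x)+g(Ax-b)\}.$$

Substituting $b'=Ax-u$ and using Proposition 2.1, we find

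$$\varphi_{d(v)}(z)+\langle v,b\rangle=\inf_{b'}\big(\Psi(z,b')-\langle v,b'-b\rangle\big). \tag{7}$$

Suppose that $b\in\operatorname{ri}\Delta$ and that $\bar p(b)$ is finite. Then each convex function $\Psi(z,\cdot)$ has a subgradient at $b$. Hence (7) gives the strong duality $\bar d(b)=\bar p(b)$ of [22, Theorem 5.2], together with

$$\operatorname{Opt}(z,b)=\partial\Psi(z,\cdot)(b)\ne\emptyset. \tag{8}$$

The basic variables at $z$ are thus the extreme multipliers of the scalar program.

**Theorem 6.1** *Let $C$, $f$ and $g$ be definable, with $f$ and $g$ convex.*

(i) *Suppose that $\bar p(b)=\bar d(b)$ is finite. Let $\Omega$ be a window, and in case (W2) assume $b\in\operatorname{ri}\Delta$. Then there is $K$ such that, for $0<\varepsilon\le1$,*

$$N(\varepsilon)\le K\varepsilon^{-\min\{m,q-1\}/2},$$

*and every $\varepsilon$-cutting sequence has at most $K\varepsilon^{-m/2}$ terms.*

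(ii) *There is a definable set $\mathcal E\subseteq\mathbb R^m$ of dimension less than $m$ with the following property. If $b\notin\mathcal E$ and $\bar p(b)$ is finite, then $\bar d(b)=\bar p(b)$, and $(\mathrm D_b)$ has a least closed solution $\Lambda$ on every window. With $k:=\dim\Lambda$, there is $K>0$ such that*

$$K^{-1}\varepsilon^{-k/2}\le N(\varepsilon)\le K\varepsilon^{-k/2}\qquad(0<\varepsilon\le1).$$

*Every $\varepsilon$-cutting sequence that uses extreme multipliers reaches an $\varepsilon$-solution after at most $KN(\varepsilon)$ steps.*

**Proof.** The map $d$ is definable. Its values are closures of linear images of the convex set $\operatorname{gr}f\times\operatorname{gr}g$, so they are convex. By (7), its heights are upper semicontinuous in $v$.

(i) Apply Corollary 4.4 and Theorem 4.3 with $S=S_\varepsilon=\mathbb R^m$. In case (W2), the required attainment is (8).

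(ii) Let $\mathcal E$ consist of the boundary of $\Delta$ and the points of $U$ that are not regular. By the convexity of $\Delta$ and Lemma 5.2, it has dimension less than $m$.

If $b\notin\mathcal E$ and $\bar p(b)$ is finite, then $b\in\operatorname{int}\Delta$. The convex functions $\Psi(z,\cdot)$ are then real-valued on all of $\operatorname{int}\Delta$. Strong duality holds there, and hence $\operatorname{int}\Delta\subseteq U$. So $b$ is regular, and Theorem 5.3 applies. □

**Remark 6.2** Lagrange duality is included. Consider minimizing a $C$-convex map $F$ over a nonempty convex set $X$ subject to $m$ convex constraints $G(x)\le b$. Put $f(x,s):=F(x)+C$ if $x\in X$ and $G(x)\le s$, and $f(x,s):=\emptyset$ otherwise. Let $A(x,s):=s$, $g(0):=C$, and $g(u):=\emptyset$ for $u\ne0$. Then $\Delta$ has interior points. For $v=-\mu$ with $\mu\ge0$, the objective of $(\mathrm D_b)$ is

$$\operatorname{cl}\big(\{F(x)+\langle\mu,G(x)-b\rangle c\mid x\in X\}+C\big).$$

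Constraints kept in $X$ do not count towards $m$.

**Remark 6.3** For $b\notin\mathcal E$ with finite value there is a dichotomy. If $k=0$, then finitely many dual variables give exact duality on the window, as in [22, Example 7.8]. Otherwise $N(\varepsilon)$ grows at least like $\varepsilon^{-1/2}$. Intermediate rates and logarithmic factors do not occur.

## 7 Halfspaces and examples

Polyhedral outer approximation is a special case of Section 5. Let $P\in\mathcal F$ be finite, convex and definable. At a boundary point of $P$, the normals in $B_c$ of the supporting halfspaces form a compact convex set. We call its extreme points *extreme normals*.

**Corollary 7.1** *Let $\Omega$ be a window for $\bar d=P$, and let $k$ be the dimension of the set of extreme normals at boundary points over $\Omega$. The least number of halfspaces that contain $P$ and approximate it to accuracy $\varepsilon$ on $\Omega$ has exact order $\varepsilon^{-k/2}$. This order is attained by every procedure that adds, one at a time, a supporting halfspace with an extreme normal at a point where the gap exceeds $\varepsilon$.*

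**Proof.** Put $h:=\varphi_P$. For $v\in H$ let $d(v)$ have the height $\langle v,\cdot\rangle-h^*(v)$, where $h^*$ is the conjugate of $h$. If $h^*(v)<\infty$, this is the smallest halfspace with normal $|c|^{-2}c-v$ that contains $P$.

We have $\Phi(z,b)=h(z+b)$ and $\operatorname{Opt}(z,0)=\partial h(z)$, so basic variables correspond to extreme normals. The translations $(b,z,v)\mapsto(b+u,z-u,v)$ preserve $\Gamma$. Since some $b$ is regular, all are. Now apply Theorem 5.3 at $b=0$. □

**Remark 7.2** Extremality matters. Let $H=\mathbb R^3$, $C=\{(z,t)\mid t\ge2|z|\}$ and $c=(0,1)$. Take $\Omega=\{|z|<2\}$ and

$$h(z)=\max\{\chi(z_1)+z_3,\ \chi(z_2)-z_3\},\qquad\chi(s):=\sqrt{1+s^2}.$$

Then $k=1$. On the ridge where the two terms agree, use the mean of their gradients. The resulting cuts are tangent planes of $(\chi(z_1)+\chi(z_2))/2$, and this function equals $h$ on the ridge. Since $\chi''\ge2^{-3/2}$ on $[-1,1]$, the ridge points over a grid of mesh $4\sqrt\varepsilon$ in $[-1,1]^2$ give an $\varepsilon$-cutting sequence. Its length has order $\varepsilon^{-1}$.

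In the next three examples, $C=\mathbb R^q_+$, $c=(1,\dots,1)^T$ and $\Omega=H$. We write $h$ for the height of $\mathbb B+C$. Every boundary point of this set has exactly one normal in $B_c$, and all weights in $B_c$ occur.

**Example 7.3** Minimize $y\in\mathbb R^q$ subject to $|y|^2\le b$, where $b>0$. By Corollary 7.1, the least number of halfspaces has order $\varepsilon^{-(q-1)/2}$. For the dual of Remark 6.2 we have $m=1$ and

$$\Phi(z,b)=\max_{w\in B_c}\big(-\sqrt b\,|w|-\langle w,z\rangle\big).$$

The scaling $\Phi(sz,s^2b)=s\Phi(z,b)$ shows that every $b>0$ is regular. For $b=1$, the multiplier belonging to the normal $w$ is $\mu=|w|/2$. In terms of $\mu$, the least closed solution is the interval $[1/(2\sqrt q),\,1/2]$. Hence $N(\varepsilon)$ has order $\varepsilon^{-1/2}$.

Here an $\varepsilon$-solution can be written down. At a point with normal $w$, the gap left by $\mu>0$ is at most

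$$\frac{|w|^2}{4\mu}+\mu-|w|=\frac{(|w|-2\mu)^2}{4\mu}.$$

For $\mu=s^2/2$ with $s\ge\sqrt{|w|}$, this is at most $2(s-\sqrt{|w|})^2$. Since $|w|\le1$, the $J=\lceil\sqrt{2/\varepsilon}\,\rceil$ multipliers $\mu_j=j^2/(2J^2)$, $1\le j\le J$, suffice for every $q$.

**Example 7.4** Every integer $k$ with $0\le k\le\min\{m,q-1\}$ occurs. Let $Q:\mathbb R^m\to H$ be linear of rank $k$. Minimize $y-Qs$ over $|y|\le1$ with the dualized constraint $s=b$. Then $\Phi(z,b)=h(z+Qb)$, and every $b$ is regular by translation. The least closed solution is $Q^T(c/q-B_c)$, which has dimension $k$. So the exponent in the bound on $N(\varepsilon)$ in Theorem 6.1 (i) is best possible for all $m$ and $q$.

**Example 7.5** The exceptional set in Theorem 6.1 (ii) cannot be omitted. Let $e\in H$ be a unit vector and let $\alpha\in(1,2)$ be rational. Minimize $y-se+|s|^\alpha c$ over $|y|\le1$ with the dualized constraint $s=b$. Then

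$$\Psi(z,b)=h(z+be)+|b|^\alpha.$$

Let $b=0$, and put $\lambda(z):=\langle\nabla h(z),e\rangle$ and $\theta:=1-1/\alpha$. The function $\lambda$ is bounded. Because $\varepsilon^\theta|u|\le\varepsilon+|u|^\alpha$, formula (7) shows that $v$ is $\varepsilon$-optimal at $z$ whenever $|v-\lambda(z)|\le\varepsilon^\theta$.

Conversely, take a compact ball in $H$ over which the frontier is spherical and $h$ is smooth. There $\lambda$ is not constant. Testing (7) with $b'=\pm\varepsilon^{1/\alpha}$ shows that $\varepsilon$-optimality forces $|v-\lambda(z)|=O(\varepsilon^\theta)$, uniformly on this ball. So $N(\varepsilon)$ has exact order $\varepsilon^{-\theta}$, and $\theta$ can be any rational number in $(0,1/2)$.

**Example 7.6** Definability cannot be omitted from Theorem 6.1 (i). We use the idea of Whitney's example [23]. Let $W\subseteq[0,1]^4$ consist of the points $w=\sum_{j\ge1}2a_j3^{-j}$ with $a_j\in\{0,1\}^4$. Read $a_j$ as a digit $[a_j]\in\{0,\dots,15\}$ and put $\lambda(w):=\sum_j[a_j]16^{-j}$. Then $\lambda(W)=[0,1]$. Considering the first differing digit gives

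$$|\lambda(w)-\lambda(w')|\le16|w-w'|^2.$$

Let $q=5$, $C=\{(z,t)\mid t\ge2|z|\}$ and $c=(0,1)$, and put

$$\Psi(z,b):=\max_{w\in W}\big(\langle w,z\rangle-\tfrac12|w|^2+\lambda(w)b\big).$$

This is the height of the value of a convex problem $(\mathrm P_b)$ with $m=1$ and $\Delta=\mathbb R$. To see this, take $f(x)=\operatorname{epi}\Psi(\cdot,x)$, $A=1$, and $g$ as in Remark 6.2.

For $w\in W$ and $|b|\le1/32$, the inequality above gives $\Psi(w,b)=\frac12|w|^2+\lambda(w)b$. By (7), a variable that is $\varepsilon$-optimal at $w$ for $(\mathrm D_0)$ lies within $32\varepsilon$ of $\lambda(w)$. On every bounded window containing $W$ we therefore have $N(\varepsilon)\ge1/(64\varepsilon)$.

## References

[1] Alshahrani, M.: Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026

[2] Ararat, Ç.; Ulus, F.; Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm, *SIAM J. Optim.* **34** (2024); arXiv:2302.08723

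[3] Awerbuch, B.; Kleinberg, R.: Online linear optimization and adaptive routing, *J. Comput. System Sci.* **74** (2008), 97–114

[4] Benson, H. P.: An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem, *J. Global Optim.* **13** (1998), 1–24

[5] Bolte, J.; Daniilidis, A.; Lewis, A. S.: Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.* **36** (2011), 55–70

[6] Bronshtein, E. M.; Ivanov, L. D.: The approximation of convex sets by polyhedra, *Siberian Math. J.* **16** (1975), 852–853

[7] Daniilidis, A.; Drusvyatskiy, D.: Sweeping by a tame process, *Ann. Inst. Fourier* **67** (2017), 2201–2223

[8] Daskalakis, C.; Diakonikolas, I.; Yannakakis, M.: How good is the chord algorithm?, *SIAM J. Comput.* **45** (2016), 811–858

[9] Dörfler, D.; Köhler, R.; Löhne, A.: A solution concept for convex vector optimization problems based on a user-defined region of interest, arXiv:2603.26305, 2026

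[10] van den Dries, L.: *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998

[11] van den Dries, L.; Miller, C.: Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540

[12] Dudley, R. M.: Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236

[13] Gerth, C.; Weidner, P.: Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320

[14] Hamel, A. H.; Löhne, A.: Lagrange duality in set optimization, *J. Optim. Theory Appl.* **161** (2014), 368–397

[15] Hernández, E.; Löhne, A.; Rodríguez-Marín, L.; Tammer, C.: Lagrange duality, stability and subdifferentials in vector optimization, *Optimization* **62** (2013), 415–428

[16] Heyde, F.; Löhne, A.: Solution concepts in vector optimization: a fresh look at an old story, *Optimization* **60** (2011), 1421–1440

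[17] Kamenev, G. K.: A class of adaptive algorithms for approximating convex bodies by polyhedra, *Comput. Math. Math. Phys.* **32** (1992), 114–127

[18] Kamenev, G. K.: On the approximation properties of nonsmooth convex disks, *Comput. Math. Math. Phys.* **40** (2000)

[19] Kurdyka, K.: On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* **48** (1998), 769–783

[20] Löhne, A.: *Vector Optimization with Infimum and Supremum*, Springer, Berlin, 2011

[21] Löhne, A.; Rudloff, B.; Ulus, F.: Primal and dual approximation algorithms for convex vector optimization problems, *J. Global Optim.* **60** (2014), 713–736

[22] Löhne, A.; Tammer, C.: A new approach to duality in vector optimization, *Optimization* **56** (2007), 221–239 (statements numbered as in the preprint of November 2005)

[23] Whitney, H.: A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517

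[24] Yomdin, Y.; Comte, G.: *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004
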